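\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\stackrel{\mathscr{D}}{\rightarrow}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Efficient $k$-NN estimation of SIR]{Efficient $k$-nearest neighbors estimation of sliced inverse regression with an arbitrary link function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bias-corrected $k$-nearest neighbors kernel estimator of the sliced inverse regression (SIR) matrix is studied for a response of any dimension $q$. The link function need only be measurable. If the predictor, the response and the score of the noise have moments of orders $p$, $a$ and $r$ with $4/p+q/a+q/r<1$, the estimator is asymptotically normal and efficient. The threshold is sharp: when this sum exceeds $1$, no estimator is $\sqrt n$-consistent at all such laws, even under Gaussian noise. For the uncorrected estimator, in a regular setting, we obtain the leading bias and correct a previously stated variance.

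\bigskip

\noindent R{\tiny \'ESUM\'E}. Un estimateur \`a noyau des $k$ plus proches voisins de la matrice SIR, corrig\'e de son biais, est \'etudi\'e pour une r\'eponse de dimension $q$ et une fonction de lien seulement mesurable. Si le pr\'edicteur, la r\'eponse et le score du bruit ont des moments d'ordres $p$, $a$ et $r$ avec $4/p+q/a+q/r<1$, il est asymptotiquement normal et efficace. Ce seuil est optimal.
\end{abstract}

\maketitle

\section{Introduction}
\noindent Sliced inverse regression (SIR), due to Li \cite{li91}, looks for a few linear combinations of a predictor $X\in\RR^d$ that carry all its information about a response $Y$. The underlying model is
\begin{equation}\label{mod}
Y=F(\beta_1^\top X,\ldots,\beta_N^\top X,\varepsilon),
\end{equation}
where the noise $\varepsilon$ is independent of $X$. The span of $\beta_1,\ldots,\beta_N$, the effective dimension reduction (EDR) space, is recovered from the covariance matrix $\Lambda$ of $R(Y)=\E(X\vert Y)$. We allow $Y$ to take values in $\RR^q$.

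The link $F$ is meant to be arbitrary, but limit theorems for estimators of $\Lambda$ restrict it through conditions on $R$ and on the density $f$ of $Y$. Slicing estimators are treated in \cite{hsing92,zhu95} under bounds on the variation and growth of $R$, and kernel estimators in \cite{zhu96} under smoothness and trimming conditions. A nearest neighbor estimator of the EDR space for multivariate responses is given in \cite{hsing99}, and an efficient estimator of $\Lambda$ for smooth densities in \cite{daveiga}. The same functional has been studied recently under other names. In \cite{mcclean}, efficiency is proved for $R$ of H\"older smoothness above $q/4$ and $f$ bounded above and below on a compact support. In \cite{cnb}, the rate $\max(n^{-1/2},n^{-1/q})$ is obtained up to logarithms under exponential tails and a local Lipschitz condition. In \cite{dettehan}, efficiency is proved given a preliminary estimator of $R$ with error $\mathrm o_p(n^{-1/4})$.

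Our starting point is Theorem 3.1 of Bengono Mintogo, Nkou and Nkiet \cite{bnn}, which states the asymptotic normality of a $k$-nearest neighbors ($k$-NN) kernel estimator of $\Lambda$ for $q=1$. Besides smoothness and trimming conditions, it has two hypotheses that cannot be met, and its variance needs correcting (Remarks \ref{rk1} and \ref{rk3}).

Here we correct the bias of that estimator and prove efficient asymptotic normality under moment conditions on the model \eqref{mod} itself, with no hypothesis on $R$ or $f$. We also show that no estimator can improve on the resulting threshold. We know of no earlier result identifying it. The closest result in spirit is \cite{bsy}, on efficient $k$-NN estimation of entropy for densities with unbounded support.

Section \ref{knn} defines the estimators and Section \ref{asymp} states the results. Examples follow in Section \ref{ex} and proofs in Section \ref{proofs}.

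\section{The $k$-NN estimators}\label{knn}
\subsection{The target matrix}
Suppose that $\E\Vert X\Vert^4<\infty$ and that the law $\mu$ of $Y$ has a density $f$. Norms are Euclidean for vectors and Frobenius for matrices, and $u\odot v=(uv^\top+vu^\top)/2$. We estimate
\[
\Lambda=\E\big(R(Y)R(Y)^\top\big),
\]
which is the covariance matrix of $R(Y)$ under the usual convention $\E X=0$. With $e=X-R(Y)$, put
\[
\Psi=XX^\top-ee^\top-\Lambda=R(Y)R(Y)^\top+2R(Y)\odot e-\Lambda .
\]
This is the efficient influence function of $\Lambda$ in the nonparametric model (see \cite{doksum} and \cite[Section 2.4]{dettehan}). Given an i.i.d. sample $\{(X^{(i)},Y_i)\}_{1\le i\le n}$, with corresponding $e_i$ and $\Psi_i$, an estimator is efficient if it equals $\Lambda+n^{-1}\sum_i\Psi_i+\mathrm o_p(n^{-1/2})$.

\subsection{The plug-in estimator and its correction}
Let $K$ be a kernel and $k=k_n$ a positive integer. For $q=1$, let $H_n(y)$ be the distance from $y$ to the $k$th closest response, and
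\[
\widehat f_n(y)=\frac1{nH_n(y)}\sum_{j=1}^nK\Big(\frac{Y_j-y}{H_n(y)}\Big),\qquad
\widehat g_n(y)=\frac1{nH_n(y)}\sum_{j=1}^nX^{(j)}K\Big(\frac{Y_j-y}{H_n(y)}\Big).
\]
For a positive sequence $b_n\to0$, the estimator of \cite{bnn} is
\[
\widehat\Lambda_n=\frac1n\sum_{i=1}^n\widehat R_i\widehat R_i^\top,\qquad \widehat R_i=\frac{\widehat g_n(Y_i)}{\max\{\widehat f_n(Y_i),b_n\}}.
\]

Now let $q$ be arbitrary, let $2k+2\le n$, and put
\[
s=\lfloor q/4\rfloor+1 .
\]
Let $H_i$ be the distance from $Y_i$ to its $(2k+1)$th nearest neighbor among the other responses. Among the indices of the $2k$ nearest neighbors, let $\mathcal N_{i,1}$ contain the $k$ smallest indices and $\mathcal N_{i,2}$ the others. Let $U(t)$ be the vector of monomials of degree at most $s-1$ in $t\in\RR^q$. Let $\Gamma$ be the Lebesgue average of $KUU^\top$ over the unit ball and $\kappa$ its smallest eigenvalue. For $m\in\{1,2\}$ and $j\in\mathcal N_{i,m}$, put $t_{ij}=(Y_j-Y_i)/H_i$,
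\[
\Gamma_{i,m}=\frac1k\sum_{j\in\mathcal N_{i,m}}K(t_{ij})U(t_{ij})U(t_{ij})^\top,
\]
\[
w^{(m)}_{ij}=\begin{cases}k^{-1}U(0)^\top\Gamma_{i,m}^{-1}U(t_{ij})K(t_{ij})&\text{if }\lambda_{\min}(\Gamma_{i,m})\ge\kappa/4,\\ k^{-1}&\text{otherwise.}\end{cases}
\]
The other weights are zero. With $\widetilde R_{i,m}=\sum_jw^{(m)}_{ij}X^{(j)}$, the corrected estimator is
\begin{equation}\label{est}
\widetilde\Lambda_n=\frac1n\sum_{i=1}^n\widetilde\Psi_i,\qquad
\widetilde\Psi_i=X^{(i)}X^{(i)\top}-\big(X^{(i)}-\widetilde R_{i,1}\big)\odot\big(X^{(i)}-\widetilde R_{i,2}\big).
\end{equation}

\begin{Rmq}
For $q\le3$ we have $U=1$, so each $\widetilde R_{i,m}$ is an ordinary $k$-NN kernel average. Multiplying two residuals computed from disjoint data is a known device: see \cite{lcl} for single neighbors, and \cite{newey,mcclean} for series, $k$-NN and local polynomial smoothers.
\end{Rmq}

\section{Asymptotic theory}\label{asymp}
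\subsection{Assumptions}
The main theorem uses the first three assumptions only.

\begin{Assumpt}\label{aK}
$K$ is measurable, bounded, nonnegative and not almost everywhere zero on the unit ball. In particular, $\kappa>0$.
\end{Assumpt}

\begin{Assumpt}\label{aS}
Given $X=x$, the response has a density $\varphi(\cdot\vert x)$ on $\RR^q$ with weak derivatives up to order $s$. For some measurable $S\ge0$,
\[
\vert\partial_y^\alpha\varphi(y\vert x)\vert\le S(x,y)^{\vert\alpha\vert}\varphi(y\vert x),\qquad 1\le\vert\alpha\vert\le s .
\]
\end{Assumpt}

\begin{Assumpt}\label{aM}
$\E\Vert X\Vert^p+\E\Vert Y\Vert^a+\E S(X,Y)^r\le C_0$, where $p>2$, $a>0$, $r>0$ and $C_0$ are finite.
\end{Assumpt}

\noindent The next two serve for the comparison with \cite{bnn}.

\begin{Assumpt}\label{aT}
$q=1$, $\E\Vert X\Vert^4<\infty$, $f$ and $R$ are Lipschitz on $\RR$, and $\sqrt n\,\E[\Vert R(Y)\Vert^2\one_{\{f(Y)\le n^{-c_2}\}}]\to0$ for some $c_2\in(0,1/4)$.
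\end{Assumpt}

\begin{Assumpt}\label{aP}
$q=1$, $\E\Vert X\Vert^4<\infty$, and $Y$ takes values in a compact interval $I$ with $\inf_If>0$. On $I$, the functions $R$ and $f$ are H\"older with exponents $\tau_1$ and $\tau_2$, where $\tau_2\le\tau_1\le1$ and $\tau=\tau_1+\tau_2>1$. The kernel is an even Lipschitz probability density on $\RR$ vanishing outside $[-1,1]$.
\end{Assumpt}

\begin{Rmq}\label{rk1}
For $q\le3$, one may take for $S$ the norm of the score $\nabla_y\log\varphi$. Assumption \ref{aS} requires no regularity in $x$, although it excludes noiseless models.

In \cite{bnn}, Assumption 3.3 asks that $\inf_\RR f>0$, which no density satisfies. Assumption 3.8 there asks that $K$ be integrable and nonincreasing in $\vert t\vert$, hence nonnegative, while $\int K=1$ and $\int t^2K(t)\,dt=0$. This is also impossible. The other hypotheses of \cite{bnn} imply our Assumption \ref{aT}, since a bounded function with a Lipschitz third derivative is Lipschitz.
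\end{Rmq}

\subsection{Results}
Put
\[
\gamma=\frac1{1+q/a+q/r},\qquad \theta=\Big(1-\frac2p\Big)\gamma,\qquad \theta_0=\min\Big(\theta,\frac{2s}q\Big).
\]
Since $2s/q>1/2$, both $\theta>1/2$ and $\theta_0>1/2$ are equivalent to
\begin{equation}\label{star}
\frac4p+\frac qa+\frac qr<1 .
\end{equation}
Let $\mathcal H$ be the centered Gaussian symmetric matrix with the covariance of $\Psi$. For symmetric $A$, the variance of $\mathrm{Tr}(A\mathcal H)$ is
\begin{equation}\label{var}
\sigma_A^2=\mathrm{Var}\big(R(Y)^\top AR(Y)\big)+4\,\E\big[(e^\top AR(Y))^2\big].
\end{equation}

\begin{Theo}\label{th1}
Let Assumptions \ref{aK} to \ref{aM} hold.

$(i)$ Suppose \eqref{star}. Let $k_n\to\infty$ with $k_n=\mathrm O(n^{c_1})$ for some $c_1<1-1/(2\theta_0)$. If $q\ge4$, suppose also that $k_n/\log n\to\infty$. Then
\begin{equation}\label{lin}
\E\Big\Vert\sqrt n\big(\widetilde\Lambda_n-\Lambda\big)-\frac1{\sqrt n}\sum_{i=1}^n\Psi_i\Big\Vert\to0,
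\end{equation}
uniformly over $d$ and over the laws satisfying the assumptions with given $p,a,r,C_0$. For each such law, $\widetilde\Lambda_n$ is efficient,
\[
\sqrt n\big(\widetilde\Lambda_n-\Lambda\big)\tod\mathcal H,
\]
and the empirical variance of the $\mathrm{Tr}(A\widetilde\Psi_i)$ converges in probability to $\sigma_A^2$.

$(ii)$ If $4/p+q/a+q/r=1$, $q\le3$ and $k$ is fixed, then $\E\Vert\widetilde\Lambda_n-\Lambda\Vert=\mathrm O(n^{-1/2})$.
\end{Theo}

\noindent The choice $k_n=\lceil\log^2n\rceil$ is always allowed in $(i)$, so $p$, $a$ and $r$ need not be known. The next theorem shows that \eqref{star} is sharp.

\begin{Theo}\label{th2}
Let $p>2$, $a,r>0$ and $\theta'>\theta$. For every sequence of estimators $\check\Lambda_n$ there is a law, not depending on $n$, for which
\[
\limsup_{n\to\infty}\PP\big(\Vert\check\Lambda_n-\Lambda\Vert\ge n^{-\theta'}\big)\ge\frac12 .
\]
It satisfies Assumptions \ref{aS} and \ref{aM} with $C_0=C_0(p,a,r,q)$, has $\E X=0$, and is of the form $Y=F_1(X_1)+F_2(X_1)\varepsilon$. Here $X_1$ is the first coordinate of $X$, $F_2>0$, and $\varepsilon\sim\mathcal N(0,I_q)$ is independent of $X$.

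In particular, if $4/p+q/a+q/r>1$, no estimator is $\sqrt n$-consistent at all these laws. If $q/r$ is replaced by $0$ in the definition of $\theta$, the law can be taken with $F_2=1$.
\end{Theo}

\begin{Rmq}
Suppose that $\theta<1/2$, $p\ge4$, $r>q$ and $1/p+s/r\le1$. For $k_n=\lceil\log^2n\rceil$, Lemmas \ref{l1} and \ref{l3} give $\E\Vert\widetilde\Lambda_n-\Lambda\Vert=\mathrm O((n^{-1}\log^2n)^\theta)$, so the exponent $\theta$ is exact. On the boundary $\theta=1/2$ we leave efficiency open, and also $\sqrt n$-consistency when $q\ge4$.
\end{Rmq}

\noindent We now return to the setting of \cite{bnn}.

\begin{Theo}\label{th3}
$(i)$ Under Assumptions \ref{aK} and \ref{aT}, if $k_n\to\infty$ and $k_n=\mathrm o(n^{3/4-c_2})$, then \eqref{lin} holds and $\sqrt n(\widetilde\Lambda_n-\Lambda)\tod\mathcal H$.

$(ii)$ Under Assumption \ref{aP}, if $k_n/\log n\to\infty$ and $k_n=\mathrm o(n^{1-1/(2\tau)})$, then
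\[
\widehat\Lambda_n-\Lambda=\frac1n\sum_{i=1}^n\Psi_i+\frac{2\int K^2}{k_n}\big\{\E(ee^\top)+\mathrm o_p(1)\big\}+\mathrm o_p(n^{-1/2}).
\]
In this range, if $\E\Vert e\Vert^2>0$, then $\sqrt n(\widehat\Lambda_n-\Lambda)\tod\mathcal H$ if and only if $k_n/\sqrt n\to\infty$.
\end{Theo}

\begin{Rmq}\label{rk3}
The variance stated in \cite{bnn} is \eqref{var} with $1$ in place of $4$, which is in general below the efficiency bound. By Theorem \ref{th3}$(ii)$, the correct variance for $\widehat\Lambda_n$ itself is \eqref{var}.
\end{Rmq}

\noindent Finally, let $\nu_1\ge\cdots\ge\nu_d$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $u_1,\ldots,u_d$. Let $P$ be the projector onto the first $N$ of them. Define $\widetilde u_\ell$ and $\widetilde P$ likewise from $\widetilde\Lambda_n$, with $\widetilde u_\ell^\top u_\ell\ge0$.

\begin{Theo}\label{th4}
Assume the conditions of Theorem \ref{th1}$(i)$ or of Theorem \ref{th3}$(i)$. Then
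\[
\sqrt n(\widetilde u_\ell-u_\ell)\tod\sum_{j\ne\ell}\frac{u_j^\top\mathcal Hu_\ell}{\nu_\ell-\nu_j}\,u_j,\qquad
\sqrt n(\widetilde P-P)\tod2\sum_{\ell\le N<j}\frac{u_j^\top\mathcal Hu_\ell}{\nu_\ell-\nu_j}\,u_j\odot u_\ell,
\]
the first whenever $\nu_\ell$ is simple and the second whenever $\nu_N>\nu_{N+1}$.
\end{Theo}

\section{Examples}\label{ex}
\noindent\textbf{Additive noise.} Let $Y=F_1(X)+\varepsilon$, with $F_1$ measurable and $\varepsilon$ standard Gaussian. Then $S=C(1+\Vert\varepsilon\Vert)$ has all moments. Efficient estimation is possible when $4/p+q/a<1$, and $\sqrt n$-consistency over the class is impossible when $4/p+q/a>1$. For Gaussian $X$ and scalar $Y$, it suffices that $\E\vert F_1(X)\vert^a<\infty$ for some $a>1$.

\medskip

\noindent\textbf{Heteroscedastic noise.} Let $Y=F_1(X)+F_2(X)\varepsilon$ with $F_2>0$. If $\varepsilon$ is Gaussian or Student, or Laplace with $q=1$, the condition on $S$ holds as soon as $\E F_2(X)^{-r}<\infty$.

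\medskip

\noindent\textbf{The models simulated in \cite{bnn}.} All three have Gaussian $X$, additive Gaussian noise and a link of polynomial growth. Theorem \ref{th1} covers them for every $k_n\to\infty$ with $k_n=\mathrm O(n^{c_1})$, $c_1<1/2$. In contrast, the trimming condition of Assumption \ref{aT} already fails for $Y=X_1+X_2+X_3+X_4+\varepsilon$, where $\E[\Vert R(Y)\Vert^2\one_{\{f(Y)\le b\}}]$ has order $b\sqrt{\log(1/b)}$.

\section{Proofs}\label{proofs}
\noindent Three lemmas lead to Theorem \ref{th1}; Theorems \ref{th2} and \ref{th3} are proved afterwards. Theorem \ref{th4} follows from the delta method and the usual first-order perturbation formulas for simple eigenvectors and spectral projectors.

Balls $B(y,h)$ are closed, and $\vert B\vert$ denotes volume. In the lemmas, the positive constants $C,c$ depend only on $q$, $K$ and the moment exponents and bounds. They do not depend on $n$, $k$ or $d$.

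\subsection{Preliminary lemmas}
Almost surely there are no ties among distances. Let $W_m=(w_{ij}^{(m)})$. Its rows sum to one and $\vert w_{ij}^{(m)}\vert\le C/k$. By Stone's lemma \cite[Corollary 6.1]{gyorfi}, a point is among the $2k$ nearest neighbors of at most $Ck$ others. The absolute row and column sums of $W_m$ are therefore bounded. For a family $z=(z_i)_{i\le n}$ of random vectors, put $\Vert z\Vert_{(t)}=(n^{-1}\sum_i\E\Vert z_i\Vert^t)^{1/t}$. Jensen's inequality gives
\begin{equation}\label{op}
\Vert W_mz\Vert_{(t)}+\Vert W_m^\top z\Vert_{(t)}\le C\Vert z\Vert_{(t)},\qquad t\ge1 .
\end{equation}

Write $R_i=R(Y_i)$, $\sigma_i^2=\E(\Vert e_i\Vert^2\vert Y_i)$ and
\[
\delta_{i,m}=R_i-\sum_jw^{(m)}_{ij}R_j,\qquad \xi_{i,m}=\sum_jw_{ij}^{(m)}e_j ,
\]
and let $\delta_m,\xi_m$ be the corresponding families. Once $Y_i$, $H_i$ and the index set of the $2k$ neighbors are fixed, the only constraint on these neighbors is to lie in $B(Y_i,H_i)$. Listed by index, they are thus i.i.d. with law $\mu(\cdot\vert B(Y_i,H_i))$ given $(Y_i,H_i)$. In particular, $\delta_{i,1}$ and $\delta_{i,2}$ are conditionally i.i.d. Put
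\[
D_i=\E\big(\Vert\delta_{i,1}\Vert\,\big\vert\,Y_i,H_i\big),\qquad \Delta_n=\E D_i^2=\E\big(\Vert\delta_{i,1}\Vert\,\Vert\delta_{i,2}\Vert\big).
\]
The number $\Delta_n$ does not depend on $i$.

Given all the responses, the $e_j$ are independent and centered. Let the vectors $z_j$ and the matrix $Q$ be functions of the responses. Suppose that $Q$ has zero diagonal, entries bounded by $C/k$, and bounded absolute row and column sums. By conditional orthogonality,
\begin{align}
\E\Big\Vert\sum_je_j\odot z_j\Big\Vert^2&\le\sum_j\E\big(\sigma_j^2\Vert z_j\Vert^2\big),\label{orth1}\\
\E\Big\Vert\sum_{j,l}Q_{jl}\,e_j\odot e_l\Big\Vert^2&\le\sum_{j,l}\E\big[Q_{jl}^2(\sigma_j^4+\sigma_l^4)\big]\le\frac{Cn}k\,\E\Vert X\Vert^4 .\label{orth2}
\end{align}

\begin{Lem}\label{l1}
Suppose that Assumption \ref{aK} holds, that $Y$ has a density and that $\E\Vert X\Vert^4<\infty$. For every $T>0$, the left side of \eqref{lin} is at most
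\[
C\Big\{\sqrt n\,\Delta_n+k^{-1/2}+T\Delta_n^{1/6}+\E^{1/4}\big[\sigma_1^4\one_{\{\sigma_1>T\}}\big]\Big\}.
\]
Moreover, $\Vert\delta_m\Vert_{(2)}\le C\Delta_n^{1/6}$.
\end{Lem}
\noindent\textit{Proof.}
Since $X^{(i)}-\widetilde R_{i,m}=e_i+\delta_{i,m}-\xi_{i,m}$, expanding \eqref{est} gives
\[
\sum_i\Psi_i-n(\widetilde\Lambda_n-\Lambda)=\sum_i\delta_{i,1}\odot\delta_{i,2}+\sum_je_j\odot z_j+\sum_{j,l}Q_{jl}\,e_j\odot e_l,
\]
where $z=(I_n-W_1)^\top\delta_2+(I_n-W_2)^\top\delta_1$ and $Q=W_1^\top W_2-W_1-W_2$. The first sum has expected norm at most $n\Delta_n$. The sets $\{i\}$, $\mathcal N_{i,1}$ and $\mathcal N_{i,2}$ are disjoint, so $Q$ has zero diagonal and \eqref{orth2} applies to the third sum.

For the second sum, $\Vert\delta_m\Vert_{(1)}=\E D_1\le\Delta_n^{1/2}$, and $\Vert\delta_m\Vert_{(4)}\le C$ by \eqref{op}. H\"older's inequality gives
\[
\Vert\delta_m\Vert_{(2)}\le\Vert\delta_m\Vert_{(1)}^{1/3}\Vert\delta_m\Vert_{(4)}^{2/3}\le C\Delta_n^{1/6}.
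\]
By \eqref{op} again, $\Vert z\Vert_{(2)}\le C\Delta_n^{1/6}$ and $\Vert z\Vert_{(4)}\le C$. We conclude with \eqref{orth1} and
\[
\Vert(\sigma_jz_j)_j\Vert_{(2)}\le T\Vert z\Vert_{(2)}+\E^{1/4}\big[\sigma_1^4\one_{\{\sigma_1>T\}}\big]\Vert z\Vert_{(4)} .
\]
\hfill$\Box$

\bigskip

\noindent The next lemma derives local regularity of $R$ from that of the noise. It is a pointwise inequality with maximal functions, in the manner of \cite{hajlasz}. Put
\[
M(y)=\E^{1/p}\big(\Vert X\Vert^p\,\vert\,Y=y\big),\qquad L(y)=\E^{1/r}\big(S(X,Y)^r\,\vert\,Y=y\big),
\]
\[
M_*(y)^p=\sup_{h>0}\frac{\int_{B(y,h)}M^p\,d\mu}{\mu(B(y,h))},\qquad L_*(y)^r=\sup_{h>0}\frac{\int_{B(y,h)}L^r\,d\mu}{\mu(B(y,h))}.
\]
For any finite Borel measure on $\RR^q$, Lebesgue's differentiation theorem holds, and the centered maximal operator is of weak type $(1,1)$ with a constant depending only on $q$ \cite[Corollary 2.14 and Theorem 2.19]{mattila}. Hence $\Vert R\Vert\le M\le M_*$ $\mu$-almost everywhere, and
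\begin{equation}\label{weak}
\mu(M_*>t)\le Ct^{-p},\qquad\mu(L_*>t)\le Ct^{-r}.
\end{equation}

\begin{Lem}\label{l2}
Let Assumptions \ref{aS} and \ref{aM} hold with $r>q$ and $1/p+s/r\le1$. There is a constant $c_0\in(0,1]$ with the following property. For $\mu$-almost every $y$, there is a polynomial $P_y$ of degree at most $s-1$ with $P_y(y)=R(y)$ such that, for every $B=B(y,h)$ with $hL_*(y)\le c_0$,
\begin{equation}\label{flat}
\frac{\mu(B)}{2\vert B\vert}\le f\le\frac{2\mu(B)}{\vert B\vert}\quad\text{on }B,
\end{equation}
\begin{equation}\label{tay}
\frac1{\mu(B)}\int_B\Vert R-P_y\Vert\,d\mu\le CM_*(y)\big(hL_*(y)\big)^s .
\end{equation}
\end{Lem}
\noindent\textit{Proof.}
We have $f(y)=\E\varphi(y\vert X)$ and $R=g/f$, with $g(y)=\E[X\varphi(y\vert X)]$. For $\vert\alpha\vert\le s$, H\"older's inequality gives $\E[(1+\Vert X\Vert)S(X,Y)^{\vert\alpha\vert}]<\infty$. By Fubini's theorem, weak derivatives may be taken under the expectations. The conditional H\"older inequality then gives, almost everywhere,
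\begin{equation}\label{der}
\vert\partial^\alpha f\vert\le L^{\vert\alpha\vert}f,\qquad\Vert\partial^\alpha g\Vert\le ML^{\vert\alpha\vert}f,\qquad\vert\alpha\vert\le s .
\end{equation}

Apply the chain rule to $(f+\eta)^{1/r}$ and let $\eta\downarrow0$. This shows that $u=f^{1/r}$ belongs to $W^{1,r}(\RR^q)$, with $\Vert\nabla u\Vert\le CLu$. As $r>q$, Morrey's inequality \cite[Section 4.5]{evans} provides a continuous version of $u$ with
\[
\sup_Bu-\inf_Bu\le Ch\Big(\frac1{\vert B\vert}\int_B\Vert\nabla u\Vert^r\Big)^{1/r}\le ChL_*(y)\Big(\frac{\mu(B)}{\vert B\vert}\Big)^{1/r}.
\]
The continuous function $f$ takes the value $\mu(B)/\vert B\vert$ somewhere in $B$. So \eqref{flat} holds if $c_0$ is small enough.

On the open set $\Omega=\{f>0\}$, the function $f$ is locally bounded above and below. By \eqref{der}, $\partial^\alpha f\in L^{r/\vert\alpha\vert}_{\rm loc}(\Omega)$, and $\partial^\alpha g\in L^t_{\rm loc}(\Omega)$ with $1/t=1/p+\vert\alpha\vert/r$. For smooth functions, $\partial^\alpha(g/f)$ is a fixed linear combination of the terms
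\[
\frac{\partial^{\alpha_0}g}f\prod_{j\ge1}\frac{\partial^{\alpha_j}f}f,\qquad\sum_{j\ge0}\alpha_j=\alpha .
\]
When $f$ and $g$ are mollified, these terms converge in $L^1_{\rm loc}(\Omega)$ by H\"older's inequality. So the formula holds weakly for $R$, and $\Vert\partial^\alpha R\Vert\le CML^{\vert\alpha\vert}$ on $\Omega$ for $\vert\alpha\vert\le s$.

Let $P_y$ be the Taylor polynomial of $R$ at $y$ of degree $s-1$. In Taylor's formula with integral remainder for mollifications of $R$, both sides converge in $L^1_{\rm loc}$ on the open set $\{(y,z):[y,z]\subset\Omega\}$. Hence, for almost all such pairs,
\[
\Vert R(z)-P_y(z)\Vert\le C\Vert z-y\Vert^s\int_0^1(ML^s)\big(y+t(z-y)\big)\,dt .
\]
Integrate over $z\in B$ and use \eqref{flat} for $B$ and for each $B(y,th)$. The left side of \eqref{tay} is then at most
\[
Ch^s\int_0^1\frac1{\mu(B(y,th))}\int_{B(y,th)}ML^s\,d\mu\,dt\le Ch^sM_*(y)L_*(y)^s .
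\]
\hfill$\Box$

\begin{Lem}\label{l3}
Under Assumption \ref{aK} and the hypotheses of Lemma \ref{l2}, let $0<\vartheta\le\theta$ with $\vartheta<2s/q$. Then
\[
\Delta_n\le C_\vartheta(k/n)^\vartheta+C\exp(-ck)\one_{\{q\ge4\}} .
\]
\end{Lem}
\noindent\textit{Proof.}
Put $Z=H_1L_*(Y_1)$ and condition on $(Y_1,H_1)=(y,h)$. The bound on the weights always gives $\E(\Vert\delta_{1,1}\Vert^2\vert y,h)\le CM_*(y)^2$.

Suppose that $Z\le c_0$. By \eqref{flat}, the conditional mean of $\Gamma_{1,1}$ dominates $\Gamma/2$. By Hoeffding's inequality applied to each entry, $\lambda_{\min}(\Gamma_{1,1})<\kappa/4$ has conditional probability at most $C\exp(-2ck)$. Outside this event, and always if $s=1$, the weights reproduce polynomials of degree $s-1$. In that case
\[
\delta_{1,1}=\sum_jw^{(1)}_{1j}(P_y-R)(Y_j).
\]
We use \eqref{tay} in this case and the Cauchy--Schwarz inequality on the exceptional event. Together with the first bound for $Z>c_0$, this yields
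\begin{equation}\label{D}
D_1\le CM_*(Y_1)\big\{\min(1,Z)^s+\exp(-ck)\one_{\{q\ge4\}}\big\}.
\end{equation}

Next we show that
\begin{equation}\label{tail}
\PP(Z>t)\le C\min\Big(1,\frac k{nt^q}\Big)^\gamma,\qquad0<t\le1 .
\end{equation}
We may assume that $\rho=(k/(nt^q))^\gamma<1$. Put $T=\rho^{-1/a}$ and $h=t\rho^{1/r}$. By \eqref{weak} and Markov's inequality, the events $\{L_*(Y_1)>\rho^{-1/r}\}$ and $\{\Vert Y_1\Vert>T\}$ have probability at most $C\rho$. Outside them, $Z>t$ implies $H_1>h$.

Cover $B(0,T)$ by at most $C(T/h)^q$ disjoint cubes of diameter $h$. If $H_i>h$, the cube containing $Y_i$ holds at most $2k+1$ responses. By exchangeability,
\[
\PP(\Vert Y_1\Vert\le T,\ H_1>h)\le\frac{Ck}n\Big(\frac Th\Big)^q=C\rho^{1/\gamma-q/a-q/r}=C\rho ,
\]
which proves \eqref{tail}.

For any event $E$, \eqref{weak} gives
\[
\E[M_*(Y_1)^2\one_E]\le\int_0^\infty2v\min\{\PP(E),Cv^{-p}\}\,dv\le C\,\PP(E)^{1-2/p}.
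\]
Since $\min(1,x)^\theta\le x^\vartheta$, it follows that
\begin{align*}
\E\big[M_*(Y_1)^2\min(1,Z)^{2s}\big]&=\int_0^12st^{2s-1}\,\E\big[M_*(Y_1)^2\one_{\{Z>t\}}\big]\,dt\\
&\le C\Big(\frac kn\Big)^\vartheta\int_0^1t^{2s-1-q\vartheta}\,dt .
\end{align*}
The last integral is finite. Squaring \eqref{D} and using $\E M_*(Y_1)^2\le C$ completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
In both parts, $p>4$, $r>q$ and $1/p+s/r<1$, because $s\le q$. So the lemmas apply.

For $(i)$, choose $\vartheta<\theta_0$ with $(1-c_1)\vartheta>1/2$. Lemma \ref{l3} gives $\sqrt n\Delta_n\to0$ uniformly. Also $\E[\sigma_1^4\one_{\{\sigma_1>T\}}]\le C_0T^{4-p}$. Letting $n\to\infty$ and then $T\to\infty$ in Lemma \ref{l1} proves \eqref{lin}. The central limit theorem gives the limit $\mathcal H$.

Next, $\Vert\xi_m\Vert_{(2)}^2=n^{-1}\sum_{i,j}\E[(w^{(m)}_{ij})^2\sigma_j^2]\le C/k$, so $\Vert\delta_m-\xi_m\Vert_{(2)}\to0$. By \eqref{op}, $\Vert\delta_m-\xi_m\Vert_{(p)}\le C$, and interpolation gives $\Vert\delta_m-\xi_m\Vert_{(4)}\to0$. The Cauchy--Schwarz inequality then yields
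\[
\frac1n\sum_i\E\Vert\widetilde\Psi_i-\Lambda-\Psi_i\Vert^2\to0 .
\]
Consistency of the empirical variance follows from the law of large numbers.

For $(ii)$, we have $\theta=1/2<2s/q$. Lemma \ref{l3} gives $\Delta_n=\mathrm O(n^{-1/2})$, and Lemma \ref{l1} with $T=1$ gives the claim.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
We place large values of $X_1$ on many remote, narrow clusters of responses, each observed only a few times. We use priors with matching moments, as in \cite{lns}, and superpose layers to obtain a single law, as in \cite{ritov}. For the last assertion of the theorem, read $1/r=0$ in the definitions of $\gamma$, $\chi$ and $v_\ell$.

\medskip

\noindent\textit{The laws.} Choose $\gamma'\in(\gamma,1)$ with $\gamma'(1-2/p)<\theta'$. Then choose $\chi$ and an integer $J\ge1$ with
\[
1-\gamma'<\chi<\gamma'(q/a+q/r),\qquad(J+1)(\chi+\gamma'-1)>\chi .
\]
For $\ell\ge\ell_0\ge2$, put $n_\ell=2^{2^\ell}$ and
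\[
\rho_\ell=n_\ell^{-\gamma'},\quad m_\ell=\lceil n_\ell^\chi\rceil,\quad x_\ell=\rho_\ell^{-1/p},\quad T_\ell=\rho_\ell^{-1/a},\quad v_\ell=\rho_\ell^{1/r}.
\]
If $\ell_0$ is large, the shell $\{T_\ell/2\le\Vert y\Vert\le T_\ell\}$ contains $2m_\ell$ sites $y_{\ell j}^\pm$ at mutual distances at least $v_\ell\log n_\ell$. Since $T_{\ell+1}=T_\ell^2$, they are also at distance at least $\log n_\ell$ from the origin and from the other shells.

Fix parameters $\lambda_{\ell j}\in[0,1]$. An observation belongs to block $(\ell,j)$ with probability $\rho_\ell/(\ell^2m_\ell)$. Within the block, a site and a value $X^0$ are drawn from
\[
(y^+_{\ell j},x_\ell),\qquad(y^-_{\ell j},-x_\ell),\qquad(y^+_{\ell j},0),\qquad(y^-_{\ell j},0)
\]
with probabilities $\frac14$, $\frac14$, $\frac{1+\lambda_{\ell j}}4$, $\frac{1-\lambda_{\ell j}}4$. The response is the site plus $v_\ell\varepsilon$. With the remaining probability, $X^0=0$ and $Y=\varepsilon$.

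Attach to each of these countably many states a number $\zeta\in(0,1)$ so that all the values $X^0\pm\zeta$ are distinct. Let $X_1=X^0\pm\zeta$, with an independent fair sign. The other coordinates form an independent centered vector of norm at most one, with a fixed law. Then $X_1$ determines the state, so the model has the stated form. Moreover, $\E X=0$ and $\Lambda_{11}=\E[\E(X^0\vert Y)^2]$. Assumption \ref{aS} holds with $S=C(1+\Vert\varepsilon\Vert)/F_2(X_1)$, and the three moments in Assumption \ref{aM} are at most $C(1+\sum_\ell\ell^{-2})$.

\medskip

\noindent\textit{The value of $\Lambda_{11}$.} Fix $\ell$. Define $Y'$ as $Y$, with $\varepsilon$ replaced by $0$ when $\Vert\varepsilon\Vert\ge\frac12\log n_\ell$. Then $\eta_\ell=\PP(Y\ne Y')$ decreases faster than every power of $n_\ell$.

Replacing $X^0$ by $X^0_b=X^0\one_{\{\vert X^0\vert\le b\}}$ changes $\E[\E(X^0\vert Y)^2]$, and its analogue for $Y'$, by at most $Cb^{1-p/2}$. The quantity
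\[
\E[\E(X_b^0\vert Y)^2]=\sup_{\vert\psi\vert\le b}\E\big[2X_b^0\psi(Y)-\psi(Y)^2\big]
\]
changes by at most $4b^2\eta_\ell$ when $Y$ is replaced by $Y'$. Taking $b=\eta_\ell^{-1/4}$ gives $\Lambda_{11}=\E[\E(X^0\vert Y')^2]+\mathrm O(n_\ell^{-1})$, uniformly in the parameters.

By the separation of the sites, $Y'$ reveals whether the site belongs to layer $\ell$ and, if so, which site it is. Given its block, $y^\pm_{\ell j}$ has probability $(2\pm\lambda_{\ell j})/4$, and the mean of $X^0$ at that site is $\pm x_\ell/(2\pm\lambda_{\ell j})$. Hence
\begin{equation}\label{val}
\Lambda_{11}=G_\ell+\frac{\omega_\ell}{m_\ell}\sum_{j=1}^{m_\ell}\phi(\lambda_{\ell j})+\mathrm O(n_\ell^{-1}),\qquad\phi(\lambda)=\frac1{4-\lambda^2},
\end{equation}
where $\omega_\ell=\ell^{-2}\rho_\ell^{1-2/p}$ and $G_\ell$ depends only on the parameters of the other layers. Note that $n_\ell^{-1}+n_\ell^{-\theta'}=\mathrm o(\omega_\ell)$.

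\medskip

\noindent\textit{The prior.} Let $V$ be binomial with parameters $(J+1,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $V/(J+1)$ given that $V$ is even and odd, respectively. Integration against $\pi_0-\pi_1$ is a nonzero multiple of a finite difference of order $J+1$. It annihilates polynomials of degree at most $J$. It does not annihilate $\phi$, because $\phi^{(J+1)}>0$ on $(0,1)$. Draw independent fair bits $\iota_\ell$ and, given them, independent $\lambda_{\ell j}\sim\pi_{\iota_\ell}$.

Take a sample of size $n_\ell$. The block labels are independent of all bits and parameters. The probability that some block of layer $\ell$ receives more than $J$ observations is at most
\[
m_\ell(n_\ell\rho_\ell/m_\ell)^{J+1}\le n_\ell^{\chi-(J+1)(\chi+\gamma'-1)}\to0 .
\]
Otherwise, given the labels, the probability of any configuration of states is a polynomial of degree at most $J$ in each $\lambda_{\ell j}$. Its prior mean is then the same for both values of $\iota_\ell$. So every guess of $\iota_\ell$ based on the sample and on the parameters of the other layers is wrong with probability at least $1/2-\mathrm o(1)$.

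Guess the bit $\iota$ for which $G_\ell+\omega_\ell\int\phi\,d\pi_\iota$ is closer to the $(1,1)$ entry of $\check\Lambda_{n_\ell}$. By \eqref{val} and Chebyshev's inequality, outside an event of probability $\mathrm o(1)$ this guess is right whenever $\Vert\check\Lambda_{n_\ell}-\Lambda\Vert<n_\ell^{-\theta'}$. Thus the prior mean of
\[
\PP_\lambda\big(\Vert\check\Lambda_{n_\ell}-\Lambda\Vert\ge n_\ell^{-\theta'}\big)
\]
is at least $1/2-\mathrm o(1)$. By the reverse Fatou lemma, the upper limit of these probabilities has prior mean at least $1/2$. It is therefore at least $1/2$ for some $\lambda$.

If $4/p+q/a+q/r>1$, then $\theta<1/2$ and we may take $\theta'<1/2$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Here constants may depend on the law.

\medskip

\noindent$(i)$. By Lemma \ref{l1}, it suffices to show that $\sqrt n\Delta_n\to0$. Put $b=n^{-c_2}$. We have
\[
\Delta_n\le\Vert\delta_1\Vert_{(2)}^2\le\frac C{nk}\sum_i\E\sum_{j\in\mathcal N_{i,1}}\Vert R_i-R_j\Vert^2 .
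\]
By Stone's lemma, the pairs with $\max\{f(Y_i),f(Y_j)\}\le b$ contribute at most $C\,\E[\Vert R(Y)\Vert^2\one_{\{f(Y)\le b\}}]=\mathrm o(n^{-1/2})$.

For any other pair, the Lipschitz property of $f$ gives
\[
V_i:=\mu(B(Y_i,H_i))\ge cb\min(\vert Y_i-Y_j\vert,b).
\]
So either $\Vert R_i-R_j\Vert\le CV_i/b$ or $V_i\ge cb^2$. The variable $V_i$ is distributed as the $(2k+1)$th smallest of $n-1$ independent uniform variables, whence $\E V_i^m\le C_m(k/n)^m$ for every integer $m\ge1$. We treat the second alternative by the Cauchy--Schwarz inequality, Stone's lemma and $\E\Vert R(Y)\Vert^4<\infty$. These pairs then contribute at most
\[
C\Big(\frac k{nb}\Big)^2+C_m\Big(\frac k{nb^2}\Big)^{m/2}.
\]
The first term is $\mathrm o(n^{-1/2})$. So is the second for large $m$, because $k/(nb^2)=\mathrm o(n^{c_2-1/4})$.

\medskip

\noindent$(ii)$. By polarization we may take $d=1$. Put $h=k/n$, $\epsilon_n=\sqrt{\log n/k}$ and $\eta_n=\epsilon_n+h^{\tau_2}$. Let $\mu_n$ be the empirical law of the responses. Apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $j/n$. By a union bound and monotonicity, with probability tending to one all intervals $J$ satisfy
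\[
\vert\mu_n(J)-\mu(J)\vert\le C\big\{\sqrt{\mu(J)\log n/n}+\log n/n\big\}.
\]
We work on this event, which depends only on the responses.

Uniformly in $y\in I$, we have $\mu(B(y,H_n(y)))=h(1+\mathrm O(\epsilon_n))$. Hence $ch\le H_n(y)\le C_1h$ for some constant $C_1$. For $\psi\in\{K,K^2\}$ and $H$ of exact order $h$, integration by parts gives
\begin{equation}\label{kern}
\frac1{nH}\sum_j\psi\Big(\frac{Y_j-y}H\Big)=\int\psi(t)f(y+Ht)\,dt+\mathrm O(\epsilon_n).
\end{equation}
Thus $\widehat f_n\ge\frac12\inf_If-\mathrm o(1)$ on $I$, and the trimming is eventually inactive. We may write $\widehat R_i=\sum_jw_{ij}X^{(j)}$, where
\[
\sum_jw_{ij}=1,\qquad0\le w_{ij}\le\frac Ck\one_{\{\vert Y_i-Y_j\vert\le C_1h\}}.
\]
Each response has $\mathrm O(k)$ others within distance $C_1h$.

Call $j$ interior if $Y_j$ is farther than $2C_1h$ from the ends of $I$. All but $\mathrm O(k)$ indices are interior. At points $y$ farther than $C_1h$ from the ends, $2f(y)H_n(y)=h(1+\mathrm O(\eta_n))$ and $\widehat f_n(y)=f(y)+\mathrm O(\eta_n)$. So, for interior $j$ and $\vert Y_i-Y_j\vert\le C_1h$, both $w_{ij}$ and $w_{ji}$ equal
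\[
\frac2kK\Big(\frac{2f(Y_j)(Y_i-Y_j)}h\Big)+\mathrm O\Big(\frac{\eta_n}k\Big).
\]
With \eqref{kern}, this gives, uniformly over interior $j$,
\begin{equation}\label{col}
\sum_i\vert w_{ij}-w_{ji}\vert=\mathrm O(\eta_n),\qquad k\sum_iw_{ij}^2=2\int K^2+\mathrm O(\eta_n).
\end{equation}
For the other $j$, both left sides are $\mathrm O(1)$.

Put $\delta_i=R_i-\sum_jw_{ij}R_j=\mathrm O(h^{\tau_1})$ and $z_j=\sum_iw_{ij}(R_i-\delta_i)-R_j$. Then
\[
n(\widehat\Lambda_n-\Lambda)-\sum_i\Psi_i=\sum_i(\delta_i^2-2R_i\delta_i)+2\sum_je_jz_j+\sum_i\Big(\sum_jw_{ij}e_j\Big)^2 .
\]
For the first sum, use the identity
\[
-2\sum_iR_i\delta_i=\frac12\sum_{i,j}(w_{ij}-w_{ji})(R_j^2-R_i^2)-\sum_{i,j}w_{ij}(R_j-R_i)^2 .
\]
By \eqref{col}, the first sum is $n\,\mathrm O(h^\tau+h^{\tau_1}\epsilon_n)$. This is $\mathrm o(\sqrt n)$, since $h^\tau=\mathrm o(n^{-1/2})$, $\tau_1>1/2$ and $h^{\tau_1}\epsilon_n=h^{\tau_1-1/2}\sqrt{\log n/n}$.

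The $z_j$ are bounded and, by \eqref{col}, tend to zero uniformly over interior $j$. So the second sum is $\mathrm o_p(\sqrt n)$, by \eqref{orth1} and the Cauchy--Schwarz inequality.

In the third sum, the off-diagonal terms are $\mathrm O_p(\sqrt{n/k})$ by \eqref{orth2}. The diagonal terms give
\[
\sum_je_j^2\sum_iw_{ij}^2=\frac{2n\int K^2}k\big\{\E e^2+\mathrm o_p(1)\big\},
\]
by \eqref{col} and the law of large numbers. The indices that are not interior are negligible here, by the Cauchy--Schwarz inequality and $\E e^4<\infty$. This proves the expansion.

If $k/\sqrt n\to\infty$, the limit is $\mathcal H$. Otherwise $\sqrt n/k$ has a limit in $(0,\infty]$ along a subsequence. If $\E\Vert e\Vert^2>0$, the trace of $\sqrt n(\widehat\Lambda_n-\Lambda)$ then diverges or has a limit with positive mean along that subsequence.
\hfill$\Box$

\end{document}
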